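\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rms}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\title[Nystr\"om operator learning with bounded kernels]
{Optimal Rates for Nystr\"om Operator Learning With Arbitrary Bounded
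Operator-Valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Nystr\"om subsampling for regression with outputs in a Hilbert space.
Gupta, Silmana and Sivananthan proved optimal rates for this method when the kernel
is a scalar kernel times the identity. We obtain these rates for every bounded
operator-valued kernel, with no product structure, trace condition or compactness.
Our bound also has an additive confidence term, and it admits unbounded noise and
misspecified targets. In this generality, neither the empirical covariance error
nor the Nystr\"om projection error need tend to zero in operator norm. The method
can also fail because the subsample is too large: we give problems with $n$
observations where $n/2$ subsampled points yield an error of order $n^{-1/2}$,
while $n-1$ points yield an error of order one. We then construct a second
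estimator on $m$ subsampled points, which reads the data once, inverts no operator,
and uses $\mathcal O(nm)$ kernel--vector products. It attains the optimal mean
square rate for index functions of any finite qualification. A patch-based
denoising model illustrates the results.
\end{abstract}

\maketitle

\section{Introduction}

A denoiser maps a corrupted signal to a clean one, so learning it from examples is
a regression problem whose outputs lie in a Hilbert space $\Y$. Many denoisers are
local: each output coordinate depends on a small patch of the input. In a kernel
method, such knowledge is expressed by an operator-valued kernel
$K(x,x')\in\mathcal L(\Y)$ that compares different patches in different output
coordinates. Kernels of this kind are bounded. In general, however, they belong to
neither of the two classes for which optimal learning rates are available.

The first class consists of kernels with trace-class values. Caponnetto and
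De~Vito~\cite{CDV} proved optimal rates for these under H\"older source conditions,
and Rastogi and Sampath~\cite{RS} treated general source conditions. The second
class consists of multiplicative kernels such as $K=k\,Id_\Y$, where $k$ is scalar.
Li et al.~\cite{LMMG} and Meunier et al.~\cite{Meunier} analyzed these through the
covariance operator of $k$; see also Alberti et al.~\cite{Alberti}. For kernels
that are only bounded, Kadri et al.~\cite{Kadri} and Park and Muandet~\cite{PM}
gave generalization and consistency results. Yang and Shi~\cite{YS} obtained
capacity-independent rates for stochastic gradient descent with such kernels, and
faster rates under a trace condition.

Nystr\"om subsampling lowers the cost of a kernel method by expanding the estimator
at only $m$ of the $n$ inputs. For scalar outputs, Rudi et al.~\cite{RCR} showed
that optimal rates are retained when
\begin{equation}\label{eq:rudi}
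m\gtrsim \N_\infty(\lambda)\log\frac{4\kappa^2}{\lambda\delta}.
\end{equation}
Here $\lambda$ is the regularization parameter, $1-\delta$ is the confidence level,
$\kappa^2$ bounds the kernel, and $\N_\infty$ is the uniform version of the
effective dimension $\N$. Lu et al.~\cite{LMP} considered targets of low smoothness.
Lin and Cevher~\cite{LC} covered all H\"older exponents, and Wang and
Wang~\cite{WW} recently enlarged the misspecified range by means of an embedding
condition. On the computational side, Rudi et al.~\cite{Falkon} reduced the time
to $\mathcal O(nm\log n+m^3)$ by preconditioning.

The closest work is that of Gupta, Silmana and Sivananthan~\cite{GSS}, who allow
infinite-dimensional outputs. They assume that $K=k\,Id_\Y$, that the outputs are
bounded, and that the target satisfies a source condition with an index function
$\varphi$ for which $\sqrt t\,\varphi(t)$ is covered by the Tikhonov qualification.
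Their main theorem bounds the $L^2$ error by a constant times
\begin{equation}\label{eq:gss}
\sqrt\lambda\,\varphi(\lambda)+
\Big(\frac1{n\sqrt\lambda}+\sqrt{\frac{\N(\lambda)}n}\Big)\log\frac4\delta .
\end{equation}
Condition \eqref{eq:rudi} enters their proof through \cite[Lemma~6]{RCR}.

These Nystr\"om analyses need the empirical covariance error and the projection
error to be small in operator norm. For a bounded operator-valued kernel, both can
stay bounded away from zero for all $n$ (Proposition~\ref{prop:patch}). There is
also a computational obstacle, since the estimator no longer reduces to a scalar
$m\times m$ linear system. We address both difficulties.

\smallskip
\textbf{Main Contributions.}
\begin{enumerate}[label=(\roman*)]
\item For every bounded operator-valued kernel we prove an oracle inequality for
the Nystr\"om estimator with $m\le n/2$ (Theorem~\ref{thm:main}). Under the source
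and noise conditions of \cite{GSS}, it replaces \eqref{eq:gss} by
\[
\sqrt\lambda\,\varphi(\lambda)+\sqrt{\frac{\N(\lambda)+\log(6/\delta)}n}.
\]
The required subsample size is at most of the order \eqref{eq:rudi}, and
$m\gtrsim\kappa^2\lambda^{-1}\log(6/\delta)$ always suffices. We know of no earlier
capacity-dependent Nystr\"om bound in this generality.
\item An upper restriction on $m$ is not needed for $K=k\,Id_\Y$, but it is needed
in general. With $m=n-1$, the error can be larger by a factor of order $\sqrt n$
(Proposition~\ref{prop:fail}).
\item We give a one-pass Nystr\"om algorithm that uses $\mathcal O(nm)$ products
$K(x,x')y$ and stores $\mathcal O(m)$ vectors. It attains the optimal rate in mean
square, and it removes the Tikhonov restriction on $\varphi$
(Theorem~\ref{thm:pass} and Corollary~\ref{cor:pass}).
\end{enumerate}

Several of our tools have earlier sources. Lemma~\ref{lem:degree} splits a random
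operator into parts that raise, lower and preserve the Hoeffding degree. This is
the creation--annihilation device, which Bandeira et al.~\cite{Fock} use for matrix
concentration. Lemma~\ref{lem:approx} adapts the multilevel Monte Carlo idea of
Krieg~\cite{Krieg}, with the levels run from fine to coarse. The one-pass algorithm
adds a compression step to the streaming variance reduction of Frostig et
al.~\cite{FGKS}. Periodic projection onto a set of centers is used by Abedsoltan et
al.~\cite{AMPB}, and extrapolation in $\lambda$ is classical; see Bach~\cite{Bach}.

Section~\ref{sec:2} fixes the notation and describes the two estimators.
Section~\ref{sec:3} contains the convergence analysis. Section~\ref{sec:4} presents
the denoising model and the counterexample.

\section{Operator-Valued Kernels and Nystr\"om Subsampling: Background and
Algorithms}\label{sec:2}

Let $\X$ be a measurable space and $\Y$ a real separable Hilbert space. We observe
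independent pairs $z_i=(x_i,y_i)$, $1\le i\le n$, with a common law $\rho$ on
$\X\times\Y$ such that $\E\|y\|^2<\infty$. The target is $f_\rho(x)=\E[y\mid x]$.
The norm of $L^2(\rho_\X;\Y)$ is written $\|\cdot\|_\rho$, and other Hilbert space
norms and operator norms are written $\|\cdot\|$. The letter $c$ denotes absolute
constants that may change from line to line.

\subsection{The vRKHS and its effective dimensions}
Let $\G$ be a separable vector-valued reproducing kernel Hilbert space (vRKHS) of
measurable functions from $\X$ to $\Y$, with kernel $K$. Put $K_xy=K(\cdot,x)y$, so
that $K_x^*h=h(x)$. Our only condition on the kernel, in force throughout, is
\[
\|K(x,x)\|\le\kappa^2\qquad\text{for all }x\in\X .
\]
Let $S:\G\to L^2(\rho_\X;\Y)$ be the inclusion, and let $T=S^*S=\E K_xK_x^*$.
Expectations of operators are taken in the strong sense. For $t>0$ set
\[
T_t=T+tI,\qquad \|h\|_t^2=\langle h,T_th\rangle=\|h\|_\rho^2+t\|h\|^2,\qquad
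\N_x(t)=\|T_t^{-1/2}K_x\|^2=\sup_{h\neq0}\frac{\|h(x)\|^2}{\|h\|_t^2}.
\]
For $0<\lambda\le\kappa^2$, let $J=\lfloor\log_2(\kappa^2/\lambda)\rfloor$ and define
\[
\N(\lambda)=\E\,\N_x(\lambda),\qquad
\N_\infty(\lambda)=\max\Big\{1,\operatorname*{ess\,sup}_x\N_x(\lambda)\Big\},\qquad
\D(\lambda)=\sum_{j=0}^J\N_\infty(2^j\lambda).
\]
Then
\begin{equation}\label{eq:dims}
\N(\lambda)\le\N_\infty(\lambda)\le\frac{\kappa^2}\lambda,\qquad
\D(\lambda)\le\min\Big\{\frac{2\kappa^2}\lambda,\ (J+1)\N_\infty(\lambda)\Big\}.
\end{equation}
If $K=k\,Id_\Y$ and $C_\X$ is the covariance operator of $k$, then
$\N(\lambda)=\operatorname{Tr}(C_\X(C_\X+\lambda I)^{-1})$, as in \cite{GSS}. If
$T$ is trace class, then $\N(\lambda)$ is at most the effective dimension
$\operatorname{Tr}(TT_\lambda^{-1})$ of \cite{CDV}.

The population Tikhonov solution and its bias are
\[
f_\lambda=T_\lambda^{-1}S^*f_\rho,\qquad
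\B(\lambda)=\|f_\rho-f_\lambda\|_\rho=\|\lambda(SS^*+\lambda I)^{-1}f_\rho\|_\rho .
\]
Since $\lambda f_\lambda=S^*(f_\rho-f_\lambda)$ and $\|T_t^{-1/2}S^*\|\le1$, we have
\begin{equation}\label{eq:dual}
\|T_t^{-1/2}f_\lambda\|\le\B(\lambda)/\lambda\qquad\text{for all }t,\lambda>0 .
\end{equation}

\subsection{The Nystr\"om estimator}
Choose $m$ of the $n$ inputs uniformly without replacement. By exchangeability, we
may take them to be $x_1,\dots,x_m$. Let $\G_m$ be the closed span of
$\{K_{x_j}y:j\le m,\ y\in\Y\}$, and let $P$ be the orthogonal projection onto
$\G_m$. The estimator is
\begin{equation}\label{eq:est}
\widehat f_{m,\lambda}=\arg\min_{f\in\G_m}\
\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|^2+\lambda\|f\|^2 .
\end{equation}
For $K=k\,Id_\Y$ this is the estimator analyzed in \cite{GSS}, because projecting
the values of $f$ onto $\operatorname{span}\{y_1,\dots,y_n\}$ increases neither
term.

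\subsection{A one-pass algorithm}\label{sec:alg}
For a general kernel, \eqref{eq:est} is an infinite-dimensional problem. The
following estimator needs only finitely many products $K(x,x')y$. We use the
constants
\[
\theta=\frac1{12},\qquad \eta=\frac{\theta^2}{2\kappa^2},\qquad
\tau=\frac{2\kappa^2}{\theta^4m},
\]
which have not been optimized, and we suppose that $\tau\le\lambda\le\kappa^2$.
Given $t\in[\tau,\kappa^2]$, $h\in\G$ and inputs $\tilde x_1,\dots,\tilde x_m$, let
\begin{equation}\label{eq:sgd}
v_0=0,\qquad
v_j=v_{j-1}+\eta\big(h-tv_{j-1}-K_{\tilde x_j}v_{j-1}(\tilde x_j)\big),\qquad
\mathsf R_th=\frac1m\sum_{j=0}^{m-1}v_j .
\end{equation}
The map $\mathsf R_t$ approximates $T_t^{-1}$. Define the compression $\mathsf C$ by
\[
\mathsf Ch=h-\frac{\mathsf R_\tau h}{\gamma(\tau)},\qquad
\gamma(t)=\frac1m\sum_{j=0}^{m-1}\frac{1-(1-\eta t)^j}t .
\]
Let $L=\lceil\log_2m\rceil$ and assume $n\ge6mL$. Starting from $f=0$, perform the
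following round for $\ell=L,L-1,\dots,1$.
\begin{enumerate}[label=(\arabic*)]
\item Read $2m$ new inputs, $m$ for $\mathsf R_\lambda$ and $m$ for $\mathsf C$.
\item Read a new batch of $n_\ell=m+\lfloor2^{-\ell-1}n\rfloor$ observations, and let
\[
h=\frac1{n_\ell}\sum_{i\in\mathrm{batch}}K_{x_i}\big(y_i-f(x_i)\big)-\lambda f .
\]
\item Replace $f$ by $\mathsf C(f+\mathsf R_\lambda h)$.
\end{enumerate}
At most $n/2+3mL\le n$ observations are used. Denote the output by
$\widetilde f_{m,\lambda}$.

\begin{proposition}\label{prop:cost}
The output has the form $\sum_{j=1}^mK_{\tilde x_j}a_j$, where $a_j\in\Y$ and the
$\tilde x_j$ are the inputs of the last compression. It can be computed in one pass
with $\mathcal O(nm)$ products $K(x,x')y$ and $\mathcal O(nm)$ vector operations in
$\Y$, while storing $\mathcal O(m)$ elements of $\X$ and of $\Y$.
\end{proposition}

\begin{proof}
By induction, $v_j=t^{-1}(1-(1-\eta t)^j)h+\sum_{i\le j}K_{\tilde x_i}a_{j,i}$, where
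$a_{j,i}=(1-\eta t)a_{j-1,i}$ for $i<j$ and $a_{j,j}=-\eta v_{j-1}(\tilde x_j)$.
Hence $\mathsf R_th-\gamma(t)h$ is a kernel expansion at
$\tilde x_1,\dots,\tilde x_m$, and so is $\mathsf Ch$. The coefficients are obtained
from the values $h(\tilde x_j)$ in $\mathcal O(m^2)$ operations.

A round therefore needs $h$ only at the $2m$ inputs of step~(1). These values are
accumulated while the batch is read, with $3m$ products per observation. The total
cost is $\mathcal O(nm+Lm^2)=\mathcal O(nm)$.
\end{proof}

\section{CONVERGENCE ANALYSIS FOR BOUNDED OPERATOR-VALUED KERNELS}\label{sec:3}

The two theorems of this section use only the first assumption below. The other two
assumptions convert the bounds into rates.

\begin{assumption}\label{a:noise}
Almost surely, $\E[\|y-f_\rho(x)\|^2\mid x]\le\sigma^2$.
\end{assumption}

\begin{assumption}[General source condition]\label{a:source}
We have $f_\rho=\varphi(T)g_0$ with $g_0\in\G$ and $\|g_0\|\le R$. The function
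$\varphi$ is continuous and nondecreasing on $[0,\kappa^2]$, and positive on
$(0,\kappa^2]$.
\end{assumption}

\begin{definition}
The qualification $q\in\mathbb N$ covers $\psi(t)=\sqrt t\,\varphi(t)$ if there is
$c_\varphi\ge1$ such that $\psi(s)/s^q\le c_\varphi\psi(t)/t^q$ whenever
$0<t\le s\le\kappa^2$.
\end{definition}

The case $q=1$ is the Tikhonov condition imposed in \cite{GSS}.

\begin{assumption}\label{a:cap}
For some $b\ge1$, $\N(t)\lesssim t^{-1/b}$ on $(0,\kappa^2]$.
\end{assumption}

This always holds with $b=1$. For $K=k\,Id_\Y$ and $b>1$, it follows from the
eigenvalue decay $\mu_i\lesssim i^{-b}$ of $C_\X$.

Write $\rms V=(\E\|V\|^2)^{1/2}$. A Hilbert-valued function of independent variables
has \emph{degree at most $d$} if it is a finite sum of square-integrable functions,
each depending on at most $d$ of the variables. Our first lemma takes the place of
concentration in operator norm.

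\begin{lemma}\label{lem:degree}
Let $z_1,\dots,z_N$ be independent. Let $Z_i=Z_i(z_i)$ be self-adjoint operators on
a separable Hilbert space, with $0\le Z_i\le\varepsilon I$ and $\sum_i\E Z_i\le I$.
Put $X=\sum_i(Z_i-\E Z_i)$, and let $\Pi$ be the spectral projection of $X$ for the
set $\{s:|s|>1/2\}$. If $V$ has degree at most $d$, $p\in\mathbb N$ and
$100(d+p)\varepsilon\le1$, then
\[
\rms{X^pV}\le4^{-p}\rms V,\qquad \rms{\Pi V}\le2^{-p}\rms V .
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote integration in $z_i$, and put $\Delta_i=I-\E_i$ and
$Y_i=Z_i-\E Z_i$. In the orthogonal Hoeffding decomposition $V=\sum_{|A|\le d}V_A$,
we have $\Delta_iV=\sum_{A\ni i}V_A$. Therefore
\[
\sum_i\rms{\Delta_iV}^2\le d\,\rms V^2 .
\]
Next, $\|Y_i\|\le\varepsilon$ and $\E Y_i^2\le\varepsilon\,\E Z_i$. Since $\E_iV$ is
independent of $z_i$, Jensen's inequality gives
\[
\sum_i\rms{Y_i\E_iV}^2\le\varepsilon\sum_i\E\langle\E_iV,(\E Z_i)\E_iV\rangle
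\le\varepsilon\sum_i\E\langle V,(\E Z_i)V\rangle\le\varepsilon\rms V^2 .
\]
Both estimates also apply to $W=XV$, with $d+1$ in place of $d$. Because
$\E\langle\E_iW,Y_i\E_iV\rangle=0$, the Cauchy--Schwarz inequality yields
\begin{align*}
\rms W^2&=\sum_i\E\big[\langle\Delta_iW,Y_i\E_iV\rangle
+\langle Y_i\E_iW,\Delta_iV\rangle+\langle\Delta_iW,Y_i\Delta_iV\rangle\big]\\
&\le\big(2\sqrt{(d+1)\varepsilon}+(d+1)\varepsilon\big)\rms V\,\rms W
\le\tfrac14\rms V\,\rms W .
\end{align*}
Applying this $p$ times proves the first claim. The second follows from the
pointwise inequality $\|\Pi V\|\le\|(2X)^pV\|$.
\end{proof}

The next lemma approximates a fixed function from $\G_m$. The approximation has low
degree, which will let us evaluate it on the sample used to build it.

\begin{lemma}\label{lem:approx}
Let $h\in\G$, $0<\lambda\le\kappa^2$, $p\in\mathbb N$ and
$m\ge101(\D(\lambda)+p\,\N_\infty(\lambda))$. There is a random $g\in\G_m$, of degree
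at most $p+J+1$ in $x_1,\dots,x_m$, such that
\[
\|h-g\|_\lambda\le(2+\Gamma)\,\lambda\|T_\lambda^{-1/2}h\|
\]
for a random variable $\Gamma\ge0$ with $\rms\Gamma\le4\cdot2^{-p}$.
\end{lemma}

\begin{proof}
For a batch $A\subseteq\{1,\dots,m\}$, put
$T^A=|A|^{-1}\sum_{i\in A}K_{x_i}K_{x_i}^*$. For $t\ge\lambda$ and $e\in\G$,
\begin{equation}\label{eq:step}
e=T^AT_t^{-1}e+tT_t^{-1}e+e',\qquad e'=(T-T^A)T_t^{-1}e .
\end{equation}
One step of the construction adds the first term, which lies in $\G_m$, to $g$. It
discards the second term, whose $\|\cdot\|_\lambda$-norm is at most
$t\|T_t^{-1/2}e\|$, and passes $e'$ to the next step. We have
\[
T_t^{-1/2}e'=-X_{A,t}T_t^{-1/2}e,\qquad X_{A,t}=T_t^{-1/2}(T^A-T)T_t^{-1/2},
\]
and Lemma~\ref{lem:degree} applies to $X_{A,t}$ with $\varepsilon=\N_\infty(t)/|A|$.
Start from $g=0$ and $e=h$, and write $v=T_\lambda^{-1/2}h$.

\smallskip\noindent\underline{\emph{First phase.}}
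Make $p$ steps with $t=\lambda$, all using one batch $A$ of size
$\lceil100p\,\N_\infty(\lambda)\rceil$. Let $X=X_{A,\lambda}$. Since
$s^{2j}\le1+s^{2p}$ for $j\le p$, we have $\|(2X)^jv\|\le\|v\|+\|(2X)^pv\|$. The
discarded terms thus have total norm at most
\[
\lambda\sum_{j<p}\|X^jv\|\le2\lambda\|v\|+2\lambda\|(2X)^pv\|,
\qquad\text{where}\quad\rms{(2X)^pv}\le2^{-p}\|v\| .
\]
The remainder is $e_0=T_\lambda^{1/2}(-X)^pv$.

\smallskip\noindent\underline{\emph{Second phase.}}
Put $t_j=2^j\lambda$. For $j=0,\dots,J$, pass from $e_j$ to $e_{j+1}$ by one step
with $t=t_j$ and a new batch of size $\lceil100\,\N_\infty(t_j)\rceil$. Let
$v_j=T_{t_j}^{-1/2}e_j$, so that $\|v_{j+1}\|\le\|T_{t_j}^{-1/2}e_{j+1}\|$.
Lemma~\ref{lem:degree}, applied conditionally on the earlier batches, gives
$\rms{v_{j+1}}\le\rms{v_j}/4$. Hence $\rms{v_j}\le4^{-j-p}\|v\|$.

Since $t_{J+1}>\kappa^2$, we have $\|e_{J+1}\|_\lambda\le2t_{J+1}\|v_{J+1}\|$. The
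terms discarded in this phase and the final remainder therefore have total norm at
most $2\sum_{j\le J+1}t_j\|v_j\|$. The root mean square of this sum is at most
$4^{1-p}\lambda\|v\|$.

Now $h-g$ is the sum of all discarded terms and $e_{J+1}$, and
$2\cdot2^{-p}+4^{1-p}\le4\cdot2^{-p}$. Each of the $p+J+1$ steps raises the degree by
at most one. The batches use at most $m$ points in total.
\end{proof}

From now on, for $\delta\in(0,1)$, let $u=\log(6/\delta)$. Let $M$ be any number such
that
\[
\PP\big(\|y-f_\lambda(x)\|>M\big)\le\frac\delta{6n},
\]
and set
\[
\Err=\B(\lambda)+\sigma\sqrt{\frac{\N(\lambda)+u}n}
+\frac{Mu\sqrt{\N_\infty(\lambda)}}n .
\]
We use the following consequence of Bousquet's inequality~\cite{Bousquet}. Let
$\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered vectors in a separable Hilbert space,
with $\|\zeta_i\|\le a$ and $\E\langle v,\zeta_i\rangle^2\le s^2$ for all unit
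vectors $v$. Then, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bousquet}
\Big\|\sum_i\zeta_i\Big\|\le2\,\E\Big\|\sum_i\zeta_i\Big\|+s\sqrt{2nu}+\tfrac43au .
\end{equation}

\begin{lemma}\label{lem:noise}
Suppose that Assumption~\ref{a:noise} holds and $n\ge u\,\N_\infty(\lambda)$. Then
\[
V=T_\lambda^{-1/2}\Big(\frac1n\sum_{i=1}^nK_{x_i}\big(y_i-f_\lambda(x_i)\big)
-\lambda f_\lambda\Big)
\]
satisfies $\rms V\le\Err$. Moreover, $\|V\|\le6\Err$ with probability at least
$1-2e^{-u}$.
\end{lemma}

\begin{proof}
Let $\xi=T_\lambda^{-1/2}K_x(y-f_\lambda(x))$, so that
$V=\frac1n\sum_i(\xi_i-\E\xi)$. For a unit vector $v$, the function
$h=T_\lambda^{-1/2}v$ satisfies $\|h\|_\rho\le1$ and
$\|h(x)\|^2\le\N_\infty(\lambda)$ almost surely. Also
\[
\E[\|y-f_\lambda(x)\|^2\mid x]\le\sigma^2+\|f_\rho(x)-f_\lambda(x)\|^2 .
\]
It follows that
\[
\E\|\xi\|^2\le\sigma^2\N(\lambda)+\N_\infty(\lambda)\B(\lambda)^2\le n\Err^2,\qquad
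\E\langle v,\xi\rangle^2\le\sigma^2+\N_\infty(\lambda)\B(\lambda)^2=:s^2 .
\]
This proves the first claim.

Let $\xi'$ equal $\xi$ when $\|y-f_\lambda(x)\|\le M$, and $0$ otherwise. With
probability at least $1-e^{-u}$, we have $\xi_i'=\xi_i$ for all $i$. By
Cauchy--Schwarz, $\|\E\xi-\E\xi'\|\le(\E\|\xi\|^2/n)^{1/2}\le\Err$. Apply
\eqref{eq:bousquet} to $\xi_i'-\E\xi'$, with $a=2M\sqrt{\N_\infty(\lambda)}$. Since
$s\sqrt{u/n}\le\sigma\sqrt{u/n}+\B(\lambda)$, we obtain
$\|V\|\le\Err+2\Err+\frac83\Err$.
\end{proof}

We can now bound the error of the Nystr\"om estimator.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Suppose that
Assumption~\ref{a:noise} holds, $0<\lambda\le\kappa^2$, and
\begin{equation}\label{eq:cond}
n\ge c\,\N_\infty(\lambda)\Big(u+\log\frac{\kappa^2}\lambda\Big),\qquad
c\big(\D(\lambda)+u\,\N_\infty(\lambda)\big)\le m\le\frac n2 .
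\end{equation}
Then, with probability at least $1-\delta$,
\[
\|\widehat f_{m,\lambda}-f_\rho\|_\rho\le
c\bigg(\B(\lambda)+\sigma\sqrt{\frac{\N(\lambda)+u}n}
+\frac{Mu\sqrt{\N_\infty(\lambda)}}n\bigg).
\]
If $K=k\,Id_\Y$, the condition $m\le n/2$ can be replaced by $m\le n$.
\end{theorem}

\begin{proof}
Put $\Lambda=2\kappa^2/\lambda$ and $p=\lceil u+4\log\Lambda\rceil$, and let
\[
\widehat T=\frac1n\sum_{i=1}^nK_{x_i}K_{x_i}^*,\qquad
\widehat T_\lambda=\widehat T+\lambda I,\qquad
\|h\|_{\mathbf z}^2=\langle h,\widehat T_\lambda h\rangle .
\]
Whenever Lemma~\ref{lem:degree} applies to a vector $F$ with this $p$, Markov's
inequality gives
\begin{equation}\label{eq:leak}
\PP\big(\|\Pi F\|>\Lambda^{-2}\rms F\big)\le4^{-p}\Lambda^4\le e^{-u}.
\end{equation}
Let $g$ be the approximation of $f_\lambda$ from Lemma~\ref{lem:approx}, with
$\lceil u\rceil$ steps in the first phase. We decompose
\[
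\widehat f_{m,\lambda}-f_\lambda=(g-f_\lambda)+w,\qquad
w=\widehat f_{m,\lambda}-g\in\G_m .
\]

\noindent\underline{\emph{Step 1: the approximation term.}}
The vector $U=T_\lambda^{1/2}(f_\lambda-g)$ has degree at most
$d=\lceil u\rceil+J+1$. By Lemma~\ref{lem:approx} and \eqref{eq:dual}, we have
$\rms U\le4\Err$, and $\|U\|\le6\Err$ with probability at least $1-e^{-u}$. For $c$
large enough, \eqref{eq:cond} also ensures that
\begin{equation}\label{eq:room}
200(d+p)\N_\infty(\lambda)\le n .
\end{equation}

\noindent\underline{\emph{Step 2: the empirical norm of $w$.}}
Let
\[
B=T_\lambda^{-1/2}\widehat T_\lambda T_\lambda^{-1/2}=I+X .
\]
Then $\Lambda^{-1}I\le B\le\Lambda I$, and $X$ is as in Lemma~\ref{lem:degree} with
$\varepsilon=\N_\infty(\lambda)/n$. With $V$ from Lemma~\ref{lem:noise}, the normal
equation of \eqref{eq:est} reads
\begin{equation}\label{eq:normal}
P\widehat T_\lambda w=P\zeta,\qquad
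\zeta=\frac1n\sum_{i=1}^nK_{x_i}\big(y_i-g(x_i)\big)-\lambda g
=T_\lambda^{1/2}(V+BU).
\end{equation}
Take the inner product with $w$. Since
$\|w\|_{\mathbf z}=\|B^{1/2}T_\lambda^{1/2}w\|$, we get
\[
\|w\|_{\mathbf z}\le\|B^{-1/2}V\|+\|B^{1/2}U\| .
\]
A first consequence is the crude bound
\begin{equation}\label{eq:crude}
(\E\|w\|_{\mathbf z}^2)^{1/2}\le5\sqrt\Lambda\,\Err .
\end{equation}
On the range of $I-\Pi$, the spectrum of $B$ lies in $[\frac12,\frac32]$. Hence also
\[
\|w\|_{\mathbf z}\le\sqrt2\,(\|V\|+\|U\|)+\sqrt\Lambda\,(\|\Pi V\|+\|\Pi U\|).
\]
By \eqref{eq:room}, inequality \eqref{eq:leak} applies to both $V$ and $U$. Together
with Step~1 and Lemma~\ref{lem:noise}, this shows that
\begin{equation}\label{eq:emp}
\|U\|+\|w\|_{\mathbf z}\le c\,\Err
\qquad\text{with probability at least }1-5e^{-u}.
\end{equation}

\noindent\underline{\emph{Step 3: the population norm of $w$.}}
We have no control on the degree of $P$, so we condition on $z_1,\dots,z_m$. This
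fixes $\G_m$ and $g$. On $\G_m$, define
\[
H=P\Big(\frac1n\sum_{i\le m}K_{x_i}K_{x_i}^*+\frac{n-m}nT+\lambda I\Big)\Big|_{\G_m},
\qquad Z_i'=\frac1nH^{-1/2}PK_{x_i}K_{x_i}^*H^{-1/2}\quad(i>m).
\]
Because $m\le n/2$, we have $\langle h,Hh\rangle\ge\frac12\|h\|_\lambda^2$ for
$h\in\G_m$. Thus $\|Z_i'\|\le2\N_\infty(\lambda)/n$. The conditional means of the
$Z_i'$ sum to at most $I$. Let $X'$ and $\Pi'$ be the corresponding operators of
Lemma~\ref{lem:degree}. Then
\[
B':=I+X'=H^{-1/2}P\widehat T_\lambda H^{-1/2},\qquad
\Lambda^{-1}I\le B'\le\Lambda I .
\]
Put $W=H^{1/2}w$ and $V'=H^{-1/2}P\zeta$. By \eqref{eq:normal}, $B'W=V'$, and $V'$
has degree at most one in $z_{m+1},\dots,z_n$. Since
$\|w\|_{\mathbf z}=\|(B')^{1/2}W\|$, splitting $W$ by $\Pi'$ gives
\[
2^{-1/2}\|w\|_\lambda\le\|W\|\le\sqrt2\,\|w\|_{\mathbf z}+\Lambda\|\Pi'V'\| .
\]
Moreover $\|V'\|\le\sqrt\Lambda\|w\|_{\mathbf z}$, so $\rms{V'}\le5\Lambda\Err$ by
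\eqref{eq:crude}. Apply Lemma~\ref{lem:degree} conditionally, and then integrate over
$z_1,\dots,z_m$. This yields $\rms{\Pi'V'}\le2^{-p}\rms{V'}$. As in \eqref{eq:leak},
it follows that $\Lambda\|\Pi'V'\|\le5\Err$ with probability at least $1-e^{-u}$.

Combining this with \eqref{eq:emp}, we obtain
\[
\|\widehat f_{m,\lambda}-f_\rho\|_\rho\le\B(\lambda)+\|U\|+\|w\|_\lambda\le c\,\Err
\]
with probability at least $1-6e^{-u}=1-\delta$.

\smallskip\noindent\underline{\emph{The case $K=k\,Id_\Y$.}}
Steps 1 and 2 did not use $m\le n/2$. Here $X=X_0\otimes Id_\Y$, where $X_0$ is the
analogous operator for $k$. As a vector in the Hilbert--Schmidt class, $X_0$ has
degree at most one, and
$\E\|X_0\|_{\mathcal S_2}^2\le\N_\infty(\lambda)^2/n\le\Lambda^2$. Apply
Lemma~\ref{lem:degree} in that class, with the operators acting by left
multiplication. If $\|X_0\|>1/2$, then $\|\Pi X_0\|_{\mathcal S_2}>1/2\ge\Lambda^{-1}$.
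By \eqref{eq:leak}, this has probability at most $e^{-u}$. On the complementary
event $\|w\|_\lambda\le\sqrt2\|w\|_{\mathbf z}$, which replaces Step~3.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that Assumption~\ref{a:source} holds, that the qualification $1$ covers
$\sqrt t\,\varphi(t)$, and that $\|y-f_\rho(x)\|\le M_0$ almost surely. Under
\eqref{eq:cond}, with probability at least $1-\delta$,
\[
\|\widehat f_{m,\lambda}-f_\rho\|_\rho\le
c\bigg(c_\varphi R\sqrt\lambda\,\varphi(\lambda)
+M_0\sqrt{\frac{\N(\lambda)+\log(6/\delta)}n}\bigg).
\]
Suppose also that Assumption~\ref{a:cap} holds. Let $\lambda_n=\Psi^{-1}(n^{-1/2})$,
where $\Psi(t)=t^{\frac12+\frac1{2b}}\varphi(t)$. For all large $n$ and
$c\kappa^2u/\lambda_n\le m\le n/2$, with probability at least $1-\delta$,
\[
\|\widehat f_{m,\lambda_n}-f_\rho\|_\rho\lesssim
\sqrt{\lambda_n}\,\varphi(\lambda_n)+\sqrt{\frac{\log(6/\delta)}n}.
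\]
\end{corollary}

\begin{proof}
Treating $t\le\lambda$ and $t>\lambda$ separately, we find
\[
\B(\lambda)\le\|f_\rho-f_\lambda\|_\lambda\le
R\sup_{0\le t\le\kappa^2}\frac{\lambda\varphi(t)}{\sqrt{t+\lambda}}
\le c_\varphi R\,\psi(\lambda).
\]
We may therefore take $\sigma=M_0$ and
$M=M_0+c_\varphi R\,\psi(\lambda)\sqrt{\N_\infty(\lambda)}$. Since
$u\,\N_\infty(\lambda)\le n$, the last term of $\Err$ is at most
$M_0\sqrt{u/n}+c_\varphi R\,\psi(\lambda)$. This proves the first bound.

For the second, $\sqrt{\N(\lambda_n)/n}\lesssim\psi(\lambda_n)$. Moreover,
$n\lambda_n=\lambda_n^{-1/b}\varphi(\lambda_n)^{-2}$ grows faster than
$\log(1/\lambda_n)$. Thus \eqref{eq:cond} follows from \eqref{eq:dims}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also covers misspecified targets. Suppose that $y$ is
bounded, that Assumption~\ref{a:cap} holds, and that $\B(t)\lesssim t^{\beta/2}$ and
$\N_\infty(t)\lesssim t^{-\alpha}$, where $\alpha,\beta\in(0,1]$ and
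$\beta+1/b>\alpha$. Fix $\delta$ and take $\lambda=n^{-1/(\beta+1/b)}$. By
\eqref{eq:dual},
\[
\|f_t-f_{2t}\|_t=t\|T_t^{-1/2}f_{2t}\|\le\B(2t)/2 .
\]
Summing the resulting pointwise bounds over $t=2^j\lambda$ shows that we may take
$M\lesssim(1+\lambda^{(\beta-\alpha)/2})\log n$. The last term of $\Err$ is then
negligible, because $\lambda^{-\alpha}/n$ is a negative power of $n$. The error is
$\mathcal O(n^{-\beta/(2\beta+2/b)})$ with $m\asymp\lambda^{-\alpha}$.
\end{remark}

We turn to the one-pass estimator. The next lemma is a standard averaged stochastic
gradient estimate, written in the norms that we need.

\begin{lemma}\label{lem:sgd}
Let $h\in\G$ be fixed, let the inputs in \eqref{eq:sgd} be independent with law
$\rho_\X$, and let $\tau\le t\le\kappa^2$. Then
\[
\E\|\mathsf R_th-T_t^{-1}h\|_\tau^2\le\theta^2\|T_t^{-1}h\|_\tau^2,\qquad
\E\|h-\mathsf Ch\|_\tau^2\le4\tau^2\|T_\tau^{-1/2}h\|^2 .
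\]
\end{lemma}

\begin{proof}
Put $v_*=T_t^{-1}h$, $d_j=v_j-v_*$ and $Q_j=K_{\tilde x_j}K_{\tilde x_j}^*$. Then
\[
d_j=d_{j-1}+\eta\big[(T-Q_j)v_*-(Q_j+tI)d_{j-1}\big].
\]
Given $d_{j-1}$, the bracket has mean $-T_td_{j-1}$ and second moment at most
$2\kappa^2\|v_*\|_\rho^2+4\kappa^2\|d_{j-1}\|_t^2$. Since $4\kappa^2\eta\le1$,
\[
\E\|d_j\|^2\le\E\|d_{j-1}\|^2-\eta\,\E\|d_{j-1}\|_t^2+2\kappa^2\eta^2\|v_*\|_\rho^2 .
\]
Summing over $j\le m$ and using convexity, we get
\[
\E\|\mathsf R_th-v_*\|_t^2\le\frac{\|v_*\|^2}{\eta m}+2\kappa^2\eta\|v_*\|_\rho^2
=\theta^2\|v_*\|_\tau^2 .
\]
This implies the first claim. For the second, note that
$\tau\gamma(\tau)\ge1-(\eta\tau m)^{-1}=1-\theta^2$. Hence
\[
(\E\|h-\mathsf Ch\|_\tau^2)^{1/2}
=\frac{(\E\|\mathsf R_\tau h\|_\tau^2)^{1/2}}{\gamma(\tau)}
\le\frac{(1+\theta)\tau}{1-\theta^2}\|T_\tau^{-1/2}h\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pass}
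Suppose that Assumption~\ref{a:noise} holds, $0<\lambda\le\kappa^2$,
$m\ge2\theta^{-4}\kappa^2/\lambda$ and $n\ge6m\lceil\log_2m\rceil$. Then the
estimator of Section~\ref{sec:alg} satisfies
\[
\big(\E\|\widetilde f_{m,\lambda}-f_\lambda\|_\rho^2\big)^{1/2}\le
c\bigg(\sigma\sqrt{\frac{\N(\lambda)}n}
+\Big(\frac\kappa{\sqrt{n\lambda}}+\frac{\kappa^2}{m\lambda}\Big)\B(\lambda)\bigg).
\]
In particular, $\E\|\widetilde f_{m,\lambda}-f_\rho\|_\rho^2\le
c\,(\B(\lambda)^2+\sigma^2\N(\lambda)/n)$.
\end{theorem}

\begin{proof}
Write $\rms f_\tau=(\E\|f\|_\tau^2)^{1/2}$ and
$\nu=\sigma\sqrt{\N(\lambda)}+\kappa\B(\lambda)/\sqrt\lambda$. Consider round $\ell$,
which starts from $f$, and put $\Delta=\rms{f-f_\lambda}_\tau$. The function $f$, the
batch, the inputs of $\mathsf R_\lambda$ and the inputs of $\mathsf C$ are
independent.

\smallskip\noindent\underline{\emph{The batch.}}
We have $\E[h\mid f]=T_\lambda(f_\lambda-f)$. Thus
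$T_\lambda^{-1}h=f_\lambda-f+\omega$, where $\omega$ is an average of conditionally
independent centered vectors. It satisfies
\[
\E\|\omega\|_\tau^2\le\E\|\omega\|_\lambda^2\le
\frac1{n_\ell}\Big(\sigma^2\N(\lambda)+\frac{\kappa^2}\lambda\E\|f-f_\rho\|_\rho^2\Big).
\]
Since $n_\ell\ge m$, we have $\kappa^2/(\lambda n_\ell)\le\theta^4$. Hence
$\rms\omega_\tau\le\nu/\sqrt{n_\ell}+\theta^2\Delta$.

\smallskip\noindent\underline{\emph{The correction.}}
Let $w=f+\mathsf R_\lambda h$. The first part of Lemma~\ref{lem:sgd} gives
\[
\rms{w-f_\lambda}_\tau\le\rms\omega_\tau+\theta(\Delta+\rms\omega_\tau)
\le2\theta\Delta+\frac{2\nu}{\sqrt{n_\ell}} .
\]

\noindent\underline{\emph{The compression.}}
By \eqref{eq:dual},
$\tau\|T_\tau^{-1/2}w\|\le\tau\B(\lambda)/\lambda+\|w-f_\lambda\|_\tau$. The second
part of Lemma~\ref{lem:sgd} now gives
\[
\rms{\mathsf Cw-f_\lambda}_\tau\le3\rms{w-f_\lambda}_\tau+\frac{2\tau\B(\lambda)}\lambda
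\le\frac\Delta2+\frac{6\nu}{\sqrt{n_\ell}}+\frac{2\tau\B(\lambda)}\lambda .
\]

The initial error is $\|f_\lambda\|_\tau\le2\kappa^2\B(\lambda)/\lambda$, again by
\eqref{eq:dual}. We have $2^{-L}\le1/m$ and $n_\ell\ge2^{-\ell-1}n$. The error after
the last round is therefore at most
\[
\frac{2\kappa^2\B(\lambda)}{m\lambda}
+\frac{6\nu}{\sqrt n}\sum_{\ell\ge1}2^{1-\ell}\,2^{(\ell+1)/2}
+\frac{4\tau\B(\lambda)}\lambda .
\]
Substituting the values of $\nu$ and $\tau$ completes the proof.
\end{proof}

The coefficient of $\B(\lambda)$ in Theorem~\ref{thm:pass} can be made small, so
extrapolation removes the saturation. For $q\in\mathbb N$, let
\[
\widetilde f^{(q)}_{m,\lambda}=\sum_{j=1}^q(-1)^{j-1}\binom qj\widetilde f_{m,j\lambda},
\]
where all $q$ runs use the same data in the same order. This is again an expansion
at $m$ inputs, computed in one pass at cost $\mathcal O(qnm)$.

\begin{corollary}\label{cor:pass}
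Suppose that Assumptions~\ref{a:noise}--\ref{a:cap} hold and that the qualification
$q$ covers $\sqrt t\,\varphi(t)$. Let $\lambda=\Psi^{-1}(n^{-1/2})$ and
\[
m=\bigg\lceil\frac{2\theta^{-4}\kappa^2}{\sqrt\lambda\,\varphi(\lambda)}\,
\sup_{\lambda\le t\le\kappa^2}\frac{\varphi(t)}{\sqrt t}\bigg\rceil .
\]
Then, for all large $n$,
\[
\big(\E\|\widetilde f^{(q)}_{m,\lambda}-f_\rho\|_\rho^2\big)^{1/2}
\lesssim\sqrt\lambda\,\varphi(\lambda).
\]
In particular, for $\varphi(t)=t^r$ with any $r\ge0$, and $q\ge r+\frac12$, the rate
is $n^{-\frac{2br+b}{4br+2b+2}}$ with
$m\asymp n^{\frac{b\max\{1,\,r+1/2\}}{2br+b+1}}$.
\end{corollary}

\begin{proof}
Taking $t=\lambda$ in the supremum shows that $m\ge2\theta^{-4}\kappa^2/\lambda$.
Also $m\lesssim(\lambda\varphi(\lambda))^{-1}$, so
$n=\lambda^{-1-1/b}\varphi(\lambda)^{-2}\gtrsim m^{1+1/b}$. Hence, for large $n$,
Theorem~\ref{thm:pass} applies to each $j\lambda$ with $j\le q$. By the spectral
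theorem,
\[
\N(j\lambda)\le\N(\lambda),\qquad
\frac{\B(j\lambda)}{\sqrt{j\lambda}}\le R\varphi(\kappa^2),\qquad
\frac{\B(j\lambda)}{j\lambda}\le R\sup_{\lambda\le t\le\kappa^2}\frac{\varphi(t)}{\sqrt t}.
\]
Each $\widetilde f_{m,j\lambda}$ is therefore within $\mathcal O(\psi(\lambda))$ of
$f_{j\lambda}$ in root mean square.

The extrapolation weights sum to one, and a partial fraction expansion gives
\[
\sum_{j=1}^q(-1)^{j-1}\binom qj\frac{j\lambda}{t+j\lambda}
=\prod_{j=1}^q\frac{j\lambda}{t+j\lambda}\le\min\{1,\ q!\,(\lambda/t)^q\}.
\]
Thus the same combination of the $f_{j\lambda}$ is within
$q!\,c_\varphi R\,\psi(\lambda)$ of $f_\rho$ in $\|\cdot\|_\rho$.
\end{proof}

\begin{remark}
Our assumptions admit scalar kernels with eigenvalues $\mu_i\asymp i^{-b}$, $b>1$.
For these, the H\"older rate in Corollary~\ref{cor:pass} is the minimax rate
\cite{CDV,BM}; see \cite{RS} for general index functions. Optimality is meant in
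this worst-case sense, and is not claimed for each individual kernel. The H\"older
subsample size in Corollary~\ref{cor:pass} is the one obtained for scalar outputs
and uniform subsampling in \cite{LC}, without its logarithmic factor. We do not
claim that it is the smallest possible.
\end{remark}

\section{EXAMPLES}\label{sec:4}

The first example is a local model that the earlier Nystr\"om analyses do not reach.
The second explains the upper restriction on $m$ in Theorem~\ref{thm:main}.

\subsection{Patch-Based Denoising}
Let the signal $x=(x^j)_{j\in\mathbb Z}$ have independent coordinates, uniform on
$[0,1]$, and let $\Y=\ell^2(\mathbb Z)$. Write $\pi_jx=(x^j,\dots,x^{j+d-1})$ for the
patch of length $d$ at position $j$. For $s>d/2$, let $k_0$ be the kernel of the
periodic Sobolev space on $[0,1]^d$ with norm
$\|F\|_{H^s}^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\widehat F(\nu)|^2$. Let $A$ be a
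self-adjoint operator on $\ell^2(\mathbb Z)$ with $\frac12I\le A\le I$; it couples
the positions. Define
\[
K(x,x')_{jl}=A_{jl}\,k_0(\pi_jx,\pi_lx').
\]
The space $\G$ consists of the maps $h(x)=(F_j(\pi_jx))_j$ with
$F\in\ell^2(\mathbb Z;H^s)$. Its squared norm is
$\langle F,(A^{-1}\otimes I)F\rangle$, which lies between $\sum_j\|F_j\|_{H^s}^2$ and
twice this sum. In particular, $K$ is bounded.

\begin{proposition}\label{prop:patch}
There is $c_0=c_0(s,d)>0$ such that the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Fix $\delta$, and suppose that $f_\rho$ lies in the unit ball of $\G$ and the
noise is bounded. With $\lambda=n^{-2s/(2s+d)}$ and a suitable
$m\asymp n^{d/(2s+d)}$, we have
$\|\widehat f_{m,\lambda}-f_\rho\|_\rho\lesssim n^{-s/(2s+d)}$ with probability at
least $1-\delta$, for all large $n$.
\item Almost surely, $\|\widehat T-T\|\ge c_0^2$ and $\|T^{1/2}(I-P)\|\ge c_0$ for all
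$m\le n$.
\item Consider any estimator $\sum_{i=1}^n\alpha_i(\cdot)a_i$, where the $a_i\in\Y$
are arbitrary and the scalar functions $\alpha_i\in L^2(\rho_\X)$ are chosen without
using the outputs. Its worst-case mean square error over the unit ball of $\G$ is at
least $c_0^2$, for every $n$.
\end{enumerate}
\end{proposition}

Part (iii) applies to the estimators of \cite{GSS,Meunier} with any scalar kernel
fixed in advance.

\begin{proof}
(i) The Cauchy--Schwarz inequality for Fourier series gives
\[
\|F\|_\infty^2\le\big(\|F\|_{L^2}^2+t\|F\|_{H^s}^2\big)
\sum_\nu\frac1{1+t(1+|\nu|^2)^s}.
\]
Summing over positions yields $\N_\infty(t)\lesssim t^{-d/(2s)}$, and so
$\D(\lambda)\lesssim\lambda^{-d/(2s)}$. Apply the first bound of
Corollary~\ref{cor:main} with $\varphi\equiv1$.

(ii) Let $\chi$ be smooth and supported in $(\frac12,1)$, with $\int\chi=0$ and
$\int\chi^2=1$. Put $h_j(x)=c_0\chi(x^j)e_j$, where $e_j$ is the $j$th unit vector
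and $c_0$ is so small that $\|h_j\|\le1$ for all $j$. Then $\|h_j\|_\rho=c_0$. Almost
surely, some $j$ has $x_i^j<\frac12$ for all $i\le n$. For this $j$, we have
$\widehat Th_j=Ph_j=0$.

(iii) The functions $\chi_j(x)=\chi(x^j)$ are orthonormal. Let $Q$ be the projection
onto the span of the $\alpha_i$. Its law does not depend on the target, and
$\sum_j\E\|Q\chi_j\|^2\le n$. For the target $h_j$, the mean square error is at least
$c_0^2(1-\E\|Q\chi_j\|^2)$. Let $j\to\infty$.
\end{proof}

\subsection{Failure of Very Large Subsamples}

\begin{proposition}\label{prop:fail}
Let $n\ge3$ and $\lambda=n^{-2}$. There are a kernel with $\kappa^2=2$ and a
distribution with $f_\rho=0$, $\|y\|=1$ and $\N_\infty(\lambda)\le2$, such that
\[
\PP\big(\|\widehat f_{n-1,\lambda}-f_\rho\|_\rho\ge\tfrac16\big)\ge\tfrac1{11}.
\]
For the same problem, every $m$ with $c(u+\log n)\le m\le n/2$ gives
$\|\widehat f_{m,\lambda}-f_\rho\|_\rho\le c\sqrt{u/n}$ with probability at least
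$1-\delta$.
\end{proposition}

\begin{proof}
Put $N=2^{n-1}$. An input $x=(a,\omega)$ consists of a uniform label
$a\in\{1,\dots,2n\}$ and an independent uniform $\omega\in\{0,1\}^N$. Let $\G$ be the
Euclidean space of arrays $h=(h_{l,j})$, with rows $1\le l\le2n$ and columns
$0\le j\le N$. Identify $h$ with the function
\[
h(x)=\bigg(\sqrt\lambda\,h_{a,0},\ \ (\omega_jh_{l,j})_{l,\ j\ge1},\ \
\Big(\sqrt{\tfrac\lambda{N+1}}\sum_{j=0}^Nh_{l,j}\Big)_l\bigg).
\]
This identification is injective, so $\G$ is a vRKHS. Let $y=(\epsilon,0,0)$, where
$\epsilon$ is an independent uniform sign. With $\Sigma(h)=\sum_l\sum_{j\ge1}h_{l,j}^2$,
we have
\[
\|h(x)\|^2\le\Sigma(h)+2\lambda\|h\|^2,\qquad \|h\|_\rho^2\ge\tfrac12\Sigma(h).
\]
Hence we may take $\kappa^2=2$, and $\N_\infty(\lambda)\le2$. The last assertion
follows from Theorem~\ref{thm:main}, with $\B(\lambda)=0$, $\sigma=M=1$ and
$\D(\lambda)\le c\log n$.

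Now let $m=n-1$. Consider the event that all of the following hold:
\begin{itemize}
\item the label $a_n$ differs from $a_1,\dots,a_{n-1}$;
\item exactly one column $j_*\ge1$ has $\omega_{j_*}=0$ in all of the first $n-1$
inputs;
\item the last input also has $\omega_{j_*}=0$.
\end{itemize}
Its probability is at least
$\frac12(1-1/N)^{N-1}\frac12\ge1/(4e)>1/11$.

Both $\G_m$ and the objective in \eqref{eq:est} split over the rows. We examine row
$a_n$ on this event, and drop the row index. The vectors that vanish at
$x_1,\dots,x_{n-1}$ are the multiples of $e_0-e_{j_*}$. Thus $\G_m$ imposes exactly the
constraint $h_0=h_{j_*}$. Up to a constant, the objective is $Q(h)-2\ell(h)$, where
$Q$ is a positive definite quadratic form and
\[
\ell(h)=\frac{\epsilon_n\sqrt\lambda}n\,h_0,\qquad
Q(e_0+e_{j_*})=\frac\lambda n+\frac{4\lambda}{N+1}+2\lambda\le4\lambda .
\]
The constrained minimizer $\widehat h$ satisfies
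\[
\ell(\widehat h)=\max_{h\ne0,\ h_0=h_{j_*}}\frac{\ell(h)^2}{Q(h)}\ge\frac1{4n^2}.
\]
Therefore $|\widehat h_{j_*}|=|\widehat h_0|\ge1/(4n\sqrt\lambda)=1/4$. It follows
that $\|\widehat f_{n-1,\lambda}\|_\rho\ge1/(4\sqrt2)>1/6$.
\end{proof}

For large $n$, Steps 1 and 2 in the proof of Theorem~\ref{thm:main} remain valid in
this example with $m=n-1$. Good approximation and a small empirical error therefore
do not imply a small population error for Nystr\"om subsampling with general
kernels. The observations outside the subsample, used in Step~3, supply the missing
control.

\end{document}
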